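# A Phase Transition in Naïve Sampling for Combinatorial Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Naïve sampling was designed for Combinatorial Multi-armed Bandits (CMABs) with far more macro-arms than can be sampled, yet its known regret bounds need a budget larger than the number of macro-arms. In this paper, we analyze it in the regime it was designed for. For rewards that are additive up to a random residual, we prove a sharp phase transition at an explicit exploration rate. Below this rate, the simple regret after $T$ iterations decays polynomially, and we find the exact exponent. Above it, no macro-arm is sampled more than $O(\ln T)$ times, and the simple regret multiplied by $\ln T$ converges to a Gamma distribution. The local bandits learn the best values in both phases, but doing so lowers the critical rate. As a result, naïve sampling can be exponentially slower than plain $\epsilon$-greedy. Even with exactly additive rewards, $e^{1/\Delta}$ iterations can be too few to settle one binary choice with gap $\Delta$.

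## 1. Introduction

A player in a real-time strategy game chooses one action per unit, so the number of joint actions is enormous. Ontañón (2013, 2017) modeled this choice as a CMAB and proposed *naïve sampling* to solve it. In this strategy, one *local* bandit per unit proposes joint actions, and a *global* bandit resamples the proposals that look best. The largest problem in his experiments has about $10^{23}$ joint actions and a budget of at most $10^4$ samples. As he points out, his regret bounds do not cover such budgets, which he studies empirically.

Specifically, this paper asks what the global bandit achieves when every exploration step hands it a new candidate. Some candidates are lucky at first, and it takes further samples to find this out. If candidates arrive too fast, this work consumes the whole budget. The local bandits affect the balance, since better candidates take longer to discard. They are also affected by it, since the samples chosen by the global bandit enter their averages.

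The main contributions of this paper are: (1) a proof that this feedback does not mislead the local bandits after a short uniform warm-up; (2) the exact threshold at which the global bandit becomes overloaded, for one-phase and two-phase strategies; (3) the limit law of the simple regret above the threshold, and its exact order below it; and (4) two exponential lower bounds, one relative to plain $\epsilon$-greedy and one for exactly additive rewards.

Section 2 gives background, and Section 3 defines the CMABs we study. Section 4 states and discusses the results. Related work and conclusions follow, and all proofs are in Appendix A.

## 2. Background

We first recall naïve sampling, and then two facts about running averages.

### 2.1 Naïve Sampling

A CMAB has variables $X_1,\dots,X_n$, where $X_i$ takes $K_i\ge2$ values. A *macro-arm* $V=(v_1,\dots,v_n)$ assigns a value to each variable. Here, all macro-arms are legal, and sampling $V$ returns $\mu(V)$ plus independent standard Gaussian noise.

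Each iteration of the strategy $\mathrm{NS}(\epsilon_0,\epsilon_l,\epsilon_g)$ of Ontañón (2017) does one of two things:

- With probability $\epsilon_0$, and always at the first iteration, it *explores*. Independently for each $i$, the *local MAB* of $X_i$ picks a uniformly random value with probability $\epsilon_l$. Otherwise it picks the value with the highest marginal average. The marginal average $\overline\mu_i^t(v)$ is taken over all iterations up to $t$ in which $X_i=v$.
- Otherwise, it *exploits*. With probability $\epsilon_g$, the *global MAB* picks a uniformly random macro-arm among those already explored. Otherwise it picks the one with the highest average reward.

As in Ontañón's experiments, the recommendation $V_T^{best}$ is the macro-arm sampled most often. We break ties by average reward. The *simple regret* is $r_T=\max_V\mu(V)-\mu(V_T^{best})$.

### 2.2 Running Averages

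Let $S(q)$ be the sum of $q$ independent standard Gaussians, and let $\overline\Phi$ be the standard Gaussian upper tail. For $u>0$, define

$$h(u)=\exp\Big(\sum_{q\ge1}\frac{\overline\Phi(u\sqrt q)}{q}\Big).$$

We use two classical identities (Siegmund, 1985, Corollaries 8.39 and 8.44; see also Li, Fan, & Hong, 2025, Lemma 2):

$$E\big[\inf\{q\ge1:S(q)\le uq\}\big]=h(u),\qquad P\big(S(q)>-uq\ \text{for all }q\ge1\big)=\frac1{h(u)}.\tag{1}$$

Thus, if the mean of a macro-arm lies $u$ below some level, it takes $h(u)$ samples in expectation for its average to fall to that level. The function $h$ decreases to 1 at infinity and has order $1/u$ near zero.

## 3. CMABs with Many Macro-arms

We fix $\epsilon_l\in(0,1]$, and let $T$ and $n$ grow so that

$$T^2(1-\epsilon_l/2)^n\to0.\tag{2}$$

A number of variables logarithmic in $T$ suffices for this. We write "w.h.p." for "with probability tending to 1". Under (2), w.h.p. no macro-arm is explored twice.

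Naïve sampling is motivated by the *naïve assumption* that $\mu$ is approximately additive. We model this by

$$\mu(V)=-x(V),\qquad x(V)=\sum_{i=1}^m\Delta_i(v_i)+\eta(V),$$

and call $x(V)$ the *gap* of $V$. Its two parts are as follows:

- The additive part is fixed as $T$ grows. Each $\Delta_i$ is nonnegative and vanishes at exactly one value $v_i^*$. We call $w=(v_1,\dots,v_m)$ the *type* of $V$.
- The *residuals* $\eta(V)\ge0$ are drawn once, independently, from a fixed law $G$ with bounded support. We assume $G([0,z])\sim c_Gz^\beta$ as $z\downarrow0$, for some $c_G,\beta>0$. Probabilities include this draw.

Except in Section 4.4, we take $\epsilon_g=0$, the value Ontañón selected for his one-phase strategy. The first $k$ iterations are a *warm-up* that explores uniformly. Each later iteration $t$ explores with a probability $\epsilon_0(t)$, which is non-increasing in $t$ and may depend on $T$. We assume

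$$k\to\infty,\qquad \frac kT\to\rho_1,\qquad\frac1T\sum_{k<t\le T}\epsilon_0(t)\to\rho_2,\qquad0<\rho_1+\rho_2<1.$$

The warm-up may grow arbitrarily slowly. It may also take a fixed fraction of the budget, as in Experiment 5 of Ontañón (2017).

Let $\pi_1$ be the uniform law on types. Let $\pi_2$ be the product law under which $X_i=v$ has probability $\epsilon_l/K_i+(1-\epsilon_l)\mathbf 1[v=v_i^*]$. Let $F_1$ and $F_2$ be the corresponding laws of the gap, and put $\nu=\rho_1F_1+\rho_2F_2$. For $\theta\ge0$, we define the *load*

$$W(\theta)=\int h(\theta+x)\,\nu(dx).$$

This is the fraction of the budget needed to bring the average of every explored macro-arm down to $\theta$. It decreases strictly to $\rho_1+\rho_2$, and $W(0)$ is finite exactly when $\beta>1$.

We call the strategy *overloaded* if $W(0)>1$. In that case, $\theta^*$ denotes the unique positive solution of $W(\theta^*)=1$. Otherwise, we set $\theta^*=0$.

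## 4. Naïve Sampling with Many Macro-arms

We study the local MABs first, then the global MAB, and finally some consequences for specific strategies.

### 4.1 The Local MABs

The marginal averages are confounded in two ways. They mix periods with different sampling laws, and they give more weight to macro-arms that the global MAB favors. Nevertheless, they rank the best values first.

**Proposition 1.** *For every $\delta>0$, w.h.p. the inequality*
$$\overline\mu_i^t(v_i^*)-\overline\mu_i^t(v)\ge\Delta_i(v)-\delta$$
*holds simultaneously for all $k\le t\le T$, all $i\le m$, and all values $v$ of $X_i$ (proof in Appendix A).*

The reason is that $h$ is log-convex. This makes the good values of different variables positively correlated in the sample, so confounding can only exaggerate their advantage.

### 4.2 The Global MAB

The next result describes where the budget goes.

**Proposition 2.** *The empirical distribution of the gaps of the $T$ sampled macro-arms, counted with repetition, converges weakly in probability to*
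$$h(\theta^*+x)\,\nu(dx)+\max\{0,1-W(0)\}\,\delta_0,$$
*where $\delta_0$ is the unit mass at zero (proof in Appendix A).*

So when $W(0)<1$, a positive fraction of the budget concentrates on macro-arms whose gaps tend to zero. When $W(0)>1$, this fraction vanishes. The simple regret is very different in the two cases.

**Proposition 3.** *Suppose $W(0)>1$. Then the number of samples of $V_T^{best}$, divided by $\ln T$, converges in probability to $2/(\theta^*)^2$, and*
$$\frac{2\ln T}{\theta^*}\;r_T\ \longrightarrow\ \mathrm{Gamma}(\beta,1)$$
*in distribution (proof in Appendix A).*

We write $Z_T=\Theta_P(a_T)$ when both $Z_T/a_T$ and $a_T/Z_T$ are bounded in probability.

**Proposition 4.** *Suppose $W(0)<1$. Then $V_T^{best}$ is sampled $\Theta_P(T)$ times, and*
$$r_T=\Theta_P\big(T^{-1/(\beta+1)}\big)$$
*(proof in Appendix A).*

In an overloaded strategy, halving the regret therefore requires squaring the budget.

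Recommending the highest average is no remedy. By Proposition 2, the gap of the macro-arm with the highest average, at a uniformly random exploitation iteration of an overloaded strategy, has a limit law proportional to $(h(\theta^*+x)-1)\,\nu(dx)$. This gap does not tend to zero at all. This supports Ontañón's suggestion that the recommendation rule explains why his results differ from those of Shleyfman, Komenda, and Domshlak (2014).

### 4.3 One-Phase and Two-Phase Strategies

For a constant $\epsilon_0$ and $k=o(T)$, the transition occurs at the *critical exploration rate*

$$\epsilon_c=\Big(\int h(x)\,F_2(dx)\Big)^{-1}.$$

If $\beta\le1$, as for uniformly distributed residuals, then $\epsilon_c=0$ and every constant rate is overloaded. Also, the first two terms of the series for $h$ give $h(0.9)>1.25$. Hence Ontañón's tuned value $\epsilon_0=0.8$ is overloaded whenever all gaps are at most 0.9 noise standard deviations.

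A two-phase strategy that explores at rate $\epsilon_0$ until iteration $rT$ and then stops has $\rho_2=r\epsilon_0$. Since $\theta^*$ increases with $\rho_2$, stopping early either reduces the constant in Proposition 3 or crosses the threshold. This agrees with the advantage of two-phase strategies that Ontañón observed on his largest CMAB. However, a one-phase strategy with rate $r\epsilon_0$ has the same load. The threshold and the limit law depend on how much the strategy explores after the warm-up, and not on when it does so.

Lowering $\epsilon_l$ makes the explored gaps stochastically smaller, and so it lowers $\epsilon_c$. Since $\epsilon_l=1$ gives plain $\epsilon$-greedy, following correct local MABs can be harmful.

**Proposition 5.** *Let $\epsilon_0,\epsilon_l\in(0,1)$, $\beta>1$ and $k=o(T)$. There is an instance of the model with $m=1$ on which plain $\epsilon$-greedy with rate $\epsilon_0$ has $r_T=\Theta_P(T^{-1/(\beta+1)})$, while $\mathrm{NS}(\epsilon_0,\epsilon_l,0)$ has $r_T=\Theta_P(1/\ln T)$ (proof in Appendix A).*

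### 4.4 Exactly Additive Rewards

Overload does not depend on the residuals, the warm-up, or the choice $\epsilon_g=0$. Our last result uses none of them.

**Proposition 6.** *Fix $\epsilon_0\in(0,1)$, $\epsilon_l\in(0,1]$ and $\epsilon_g\in[0,1]$. Run $\mathrm{NS}(\epsilon_0,\epsilon_l,\epsilon_g)$ on $n$ variables with values in $\{0,1\}$, where (2) holds, $\mu(V)=-\Delta v_1$, and $\Delta=1/\ln T$. Then w.h.p. the local MAB of $X_1$ prefers the correct value 0 after every iteration from $\lceil\ln^4T\rceil$ to $T$. Nevertheless,*
$$\liminf_{T\to\infty}P\big(V_T^{best}\text{ has }v_1=1\big)>0$$
*(proof in Appendix A).*

Only one unit matters in this CMAB, and $O(1/\Delta^2)$ uniform samples would choose its action with any fixed confidence. Adding $O(1/\Delta)$ irrelevant units makes naïve sampling err with constant probability after $e^{1/\Delta}$ iterations, long after its own local MAB has found the answer.

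## 5. Related Work

Three areas are close to this paper: strategies for CMABs, greedy sampling with many arms, and condensation in random systems.

Ontañón (2017) gives an exponentially decreasing bound on the simple regret of naïve sampling. Its exponent is proportional to the probability of drawing one given macro-arm, so it is uninformative under (2) and does not conflict with our results. Shleyfman et al. (2014) argue for separating the generation of candidates from their evaluation. We know of no earlier analysis of the coupled local and global MABs.

The closest technical work concerns greedy sampling from a fixed pool of arms:

- Li et al. (2025) introduce a boundary-crossing analysis, in which the samples spent on an inferior arm are bounded by a first-passage time with mean $h$. They prove that a sufficiently large budget, linear in the number of arms, finds a well-separated best arm with non-vanishing probability. Our load is built on their idea. Their guarantees require a bounded number of good arms. For linearly many good arms, they report numerically that the success probability of their explore-first greedy procedure does not approach one. Our results concern this remaining regime, and Proposition 3 treats budgets too small for all the crossings to finish. A fixed pool is the special case $\epsilon_0(t)=0$.
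- Bayati, Hamidi, Johari, and Khosravi (2020) bound the cumulative regret of greedy sampling through the probability that the average of some good arm never falls below a given level. We use this idea in Proposition 4. It suggests the scale $T^{-1/(\beta+1)}$, but does not by itself identify the most sampled arm or give a matching lower bound.

The condition on $G$ comes from the literature on infinitely many arms. Carpentier and Valko (2015) show that the minimax simple regret there is $T^{-1/\max(\beta,2)}$, up to logarithmic factors. Naïve sampling is slower than this in both phases.

Finally, a limit measure that gains an atom at the best value when an integral falls below one is known as *condensation*. It occurs in Kingman's (1978) model of selection and mutation, where Dereich and Mörters (2013) also found a Gamma profile near the best value.

## 6. Conclusions

When macro-arms far outnumber samples, the load $W(0)$ determines how naïve sampling behaves. If the load is below one, the regret is polynomial. If it is above one, the global MAB spends its budget discarding lucky candidates, and the regret is logarithmic. Accurate local MABs raise the load, so $\epsilon_0$ and $\epsilon_l$ should be tuned together.

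Several questions remain open. We did not determine the regret at $W(0)=1$, and our sharp threshold assumes Gaussian noise, a warm-up, a fixed additive part, and $\epsilon_g=0$. Our results are also asymptotic. Measuring the load in actual games would show how well they predict behavior at practical budgets.

## Appendix A

We begin with an analysis of a simplified process, on which the proofs of the propositions rely. Throughout, $c$ and $C$ denote positive constants that do not depend on $T$ and may change from line to line.

### A.1 Analysis of a Reference Process

**Lemma 1.**

*(a) The function $h$ is continuous, strictly decreasing and log-convex. Also, $h(\infty)=1$ and $c/u\le h(u)\le C(1+1/u)$.*

*(b) For $y\ge0$, $P(S(q')>-yq'\text{ for all }1\le q'\le q)\le C(y+q^{-1/2})$.*

*(c) For $u\ge0$, $P(S(q')>uq'\text{ for all }1\le q'\le q)\ge\overline\Phi(u\sqrt q)/q$.*

*Proof.* (a) The function $\overline\Phi$ is decreasing and convex on $[0,\infty)$, and the series converges uniformly away from zero. For $u\le1$, split the series at $q=u^{-2}$ and use $\overline\Phi(u\sqrt q)=1/2-O(u\sqrt q)$ in the first part. This gives $\ln h(u)=\ln(1/u)+O(1)$.

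(b) Put $u=\max(y,q^{-1/2})$. Consider the events that $S(q')>-uq'$ for all $q'\le q$, and for all $q'>q$. Both are increasing in the steps of the walk, so they are positively correlated by Harris's inequality. By Brownian scaling, the second has probability at least that of a Brownian motion staying above the line $-s$ at all times $s\ge1$, which is positive. By (1), the first therefore has probability at most $C/h(u)\le Cu$.

(c) If $q$ numbers have a positive sum, some cyclic shift of them has only positive partial sums. Apply this to the steps minus $u$. $\square$

**The reference process.** An exploration selects any given macro-arm with probability at most $(1-\epsilon_l/2)^n$. By (2), we may therefore treat every explored macro-arm as new, with a fresh residual. This changes the process only on an event of vanishing probability. Moreover, $\min_Vx(V)=O_P(2^{-n/\beta})=o_P(T^{-2/\beta})$, so we may replace $r_T$ by the gap of $V_T^{best}$.

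The *reference process* makes one further change: after the warm-up, types are drawn independently from $\pi_2$, whatever the marginal averages are. Each iteration $j$ then carries an independent exploration coin, type, residual and noise sequence. If iteration $j$ explores, we call its macro-arm *arm $j$*. Sums over $j$ run over arms only. We use the following notation:

- $x_j$ is the gap of arm $j$, and $S_j(q)$ is the sum of its first $q$ noise terms.
- $A_j(q)=-x_j+S_j(q)/q$ is its average after $q$ samples.
- $N_j(t)$ is its number of samples after iteration $t$, and $N_j=N_j(T)$.
- $M_t=\max_{j\le t}A_j(N_j(t))$ is the highest current average.
- $\tau_j(\theta)=\inf\{q\ge1:A_j(q)\le\theta\}$. By (1), its mean given $x_j$ is $h(\theta+x_j)$ when $\theta+x_j>0$.
- For $\theta>0$, $\Lambda_j(\theta)$ is the last $q$ with $S_j(q)>\theta q$, or 0 if there is none. It has an exponential tail. An arm with more than $\Lambda_j(\theta)$ samples has average at most $\theta$.

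Two facts follow from the definitions. The second holds because an arm is resampled only when its average is the highest.

**(P1)** If $M_t\le\theta$, then $N_j(t)\ge\tau_j(\theta)$ for every arm $j\le t$.

**(P2)** If $M_s>\theta$ whenever $\max(j,k)\le s<t$, then $N_j(t)\le\tau_j(\theta)$.

For fixed $y>0$, each warm-up arm has $\tau_j(-y)=\infty$ with positive probability, by (1). Since $k\to\infty$, w.h.p. one of them does, and then $M_s>-y$ for all $s\ge k$. Hence (P2) gives:

**(P3)** For fixed $y>0$, w.h.p. $N_j\le\tau_j(-y)$ for every arm $j$.

Let $R(t)=\sum_{k<s\le t}\epsilon_0(s)$, which is concave on $[k,T]$. Since the exploration probability never increases, the expected number of arms by time $t$ is at least $ct$ for all $t\le T$.

Let $f$ be a fixed integrable function of an arm's type, residual and noise. Write $E_1f$ and $E_2f$ for its means under $\pi_1$ and $\pi_2$. Then

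$$\max_{k\le t\le T}\frac1t\Big|\sum_{j\le t}f_j-kE_1f-R(t)E_2f\Big|\to0\quad\text{in probability.}\tag{3}$$

To see this, apply the strong law to the two i.i.d. sequences of arms. The number of arms by time $t$ is controlled by Hoeffding's inequality and a union bound over $t\ge k$.

Define the load at time $t$ by $W_t(\theta)=\big(kE_1\tau(\theta)+R(t)E_2\tau(\theta)\big)/t$. For $\theta>0$, we have $W_T(\theta)\to W(\theta)$.

**Lemma 2.** *Fix $\theta>0$ and $\delta\in(0,1)$. W.h.p., the following hold for all $t\in[k,T]$.*

*(a) If $W_t(\theta)\ge1+\delta$, then $M_s>\theta$ for all $s\in[k,t]$.*

*(b) If $W_t(\theta)\le1-\delta$, then $M_s\le\theta$ for some $s\in[k,t]$ with $s\ge(1-\delta)t$.*

*Proof.* The function $D(s)=sW_s(\theta)-s$ is concave, and $D(k)/k=E_1\tau(\theta)-1>0$.

(a) Let $\delta'=\min(\delta,D(k)/k)$. The concave function $D(s)-\delta's$ is nonnegative at $k$ and at $t$, and hence between them. By (3), $\sum_{j\le s}\tau_j(\theta)>s$ on this interval. Since $\sum_jN_j(s)=s$, (P1) gives $M_s>\theta$.

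(b) If $M_s>\theta$ throughout $[k,t]$, then (P2) and (3) give $t\le(1-\delta+o(1))t$, which is impossible. So let $s$ be the last time in $[k,t]$ with $M_s\le\theta$.

Iteration $s+1$ may resample one arm $j_0\le s$. Every later exploitation up to time $t$ selects an average above $\theta$. Thus $j_0$ receives at most $1+\Lambda_{j_0}(\theta)$ further samples, and the other arms $j\le s$ receive none. Applying (P2) to the newer arms gives

$$t-s\le1+\max_{j\le t}\Lambda_j(\theta)+\sum_{s<j\le t}\tau_j(\theta).$$

By the exponential tail, w.h.p. the maximum is at most $\sqrt t$ for all $t\ge k$. So (3) gives $D(s)-D(t)\le o(t)$, uniformly in $t$. On the other hand, concavity, $D(k)\ge0$ and $D(t)\le-\delta t$ give

$$D(s)-D(t)\ge-D(t)\,\frac{t-s}{t-k}\ge\delta(t-s).$$

Hence $t-s=o(t)$. $\square$

Let $Q_t$ be the empirical distribution of the pairs (type, residual) sampled in iterations $1,\dots,t$. Place the processes for all $T$ on one probability space.

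**Lemma 3.** *Every sequence of budgets has a subsequence along which the following holds almost surely. Suppose that $t=t(T)\in[k,T]$ and $(k/t,R(t)/t)\to(a,b)$, possibly along a further subsequence. Put*
$$\lambda=(a\pi_1+b\pi_2)\times G,\qquad\theta'=\inf\Big\{\theta>0:\int h(\theta+x)\,d\lambda<1\Big\}\in[0,\infty].$$
*Then $Q_t$ converges weakly to the measure $h(\theta'+x)\lambda$, plus an atom at the point where $x=0$ that carries any remaining mass.*

*Proof.* By a diagonal argument, choose the subsequence so that Lemma 2 and (P3) eventually hold, almost surely, for all rational parameters. We also require (3) to hold almost surely for the countably many functions $f$ used below. Note that $0<a+b\le1$. The space of pairs is compact, so it suffices to identify an arbitrary limit point $Q$ of $Q_t$. Write $Q^0=h(\theta'+x)\lambda$.

Let $\varphi$ range over a countable dense set of nonnegative continuous functions. For rational $\theta>\theta'$, Lemma 2(b) applies with every small $\delta$. Using (P1), and (3) with $f=\tau(\theta)\varphi$, we get

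$$\int\varphi\,dQ\ge\int\varphi\,h(\theta+x)\,d\lambda.$$

Letting $\theta\downarrow\theta'$ gives $Q\ge Q^0$. If $\theta'=\infty$, the same inequality follows from $N_j(t)\ge1$ and (3) with $f=\varphi$.

If $\theta'>0$, then $Q^0$ has mass one, and so $Q=Q^0$.

If $\theta'=0$, take rationals $0<y<z$. By (P3), and (3) with $f=\tau(-y)\mathbf 1[x>z]$,

$$Q(x>z)\le\int_{x>z}h(x-y)\,d\lambda.$$

Letting $y\downarrow0$ gives $Q(x>z)\le Q^0(x>z)$. Hence $Q-Q^0$ is supported where $x=0$. $\square$

### A.2 Propositions and Proofs

*Proposition 1:* The marginal averages favor the best values throughout $[k,T]$.

*Proof.* We first work in the reference process. The total noise observed in iterations with $X_i=v$ is a martingale with sub-Gaussian increments. It is therefore $o_P(t)$, uniformly in $t\ge k$. By Lemma 3 and compactness of the set of pairs $(a,b)$, it suffices to show that each limit $Q$ in that lemma satisfies

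$$E_Q[x\mid v_i=v]\ge\Delta_i(v)+E_Q[x\mid v_i=v_i^*]\qquad\text{for }v\ne v_i^*.$$

Both conditioning events have positive probability. The atom at $x=0$ can only lower the right-hand side, so we may discard it. What remains has density

$$p(w,\eta)=\big(a\pi_1(w)+b\pi_2(w)\big)\,h(\theta'+x)$$

with respect to the product of counting measure and $G$, on the set $\eta>0$.

Order the values of each variable by increasing $\Delta_i$. Then $x$ and $-\ln\pi_2(w)$ are both sums of nondecreasing functions of single coordinates. A convex function of such a sum is supermodular. Since $\pi_1$ is constant, and both $\ln h$ and $u\mapsto\ln(a\pi_1+be^{-u})$ are convex, $\ln p$ is supermodular.

We now use the FKG inequality in the following form (Karlin & Rinott, 1980). Under a log-supermodular probability density on a product of totally ordered spaces, bounded nondecreasing functions are nonnegatively correlated.

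Let $p_v$ be the section of $p$ at $v_i=v$. The section $p_{v_i^*}$ is log-supermodular, and $p_v/p_{v_i^*}$ is nondecreasing and at most 1. The function $Z=x-\Delta_i(v_i)$ of the remaining coordinates is also bounded and nondecreasing. By the FKG inequality, the mean of $Z$ under the normalized $p_v$ is at least its mean under the normalized $p_{v_i^*}$. This is the required inequality.

Finally, naïve sampling draws types from $\pi_2$ as long as each $v_i^*$ has the highest marginal average. It can thus be coupled to agree with the reference process until this condition first fails. We have shown that w.h.p. it never fails, so the two processes agree w.h.p. $\square$

By this coupling, it suffices to prove Propositions 2–4 for the reference process. We write $J$ for the recommended arm.

*Proposition 2:* The sampled gaps have limit law $h(\theta^*+x)\nu(dx)+\max\{0,1-W(0)\}\delta_0$.

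*Proof.* Apply Lemma 3 with $t=T$, so that $(a,b)=(\rho_1,\rho_2)$ and $\theta'=\theta^*$. $\square$

*Proposition 3:* If $W(0)>1$, then $N_J/\ln T\to2/(\theta^*)^2$, and $(2\ln T/\theta^*)\,r_T$ has a Gamma limit.

*Proof.* We find the limiting count and average of $J$, and then the conditional law of its gap.

*The count.* Let $0<\theta<\theta^*$. By Lemma 2(a) and (P2), w.h.p. $M_s>\theta$ on $[k,T]$ and $N_j\le\tau_j(\theta)$ for all $j$. We have $P(\tau_j(\theta)>q)\le P(S(q)>\theta q)\le e^{-q\theta^2/2}$. A union bound then gives $N_J\le(2/\theta^2+o_P(1))\ln T$.

Now let $\theta^*<\theta_1<\theta_2$ and $q_0=\lceil2\ln T/\theta_2^2\rceil$. By Lemma 2(b) and (P1), w.h.p. $N_j\ge\tau_j(\theta_1)$ for every arm $j\le T/2$. An arm has $x_j\le(\theta_2-\theta_1)/2$ with probability at least $c$. By Lemma 1(c), it therefore has $\tau_j(\theta_1)>q_0$ with probability at least $T^{-1+c}$. W.h.p. there are at least $cT$ independent arms by time $T/2$, so w.h.p. $N_J>q_0$. Letting $\theta$ and $\theta_2$ tend to $\theta^*$ proves the first claim.

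*The average.* Put $A=A_J(N_J)$. For $\theta_3>\theta_2$, the probability that $S_j(q)>\theta_3q$ for some $j\le T$ and some $q\ge q_0$ is at most $CTe^{-q_0\theta_3^2/2}\to0$. So w.h.p. $A\le\theta_3$.

In the other direction, the last sample of $J$ was an exploitation, taken when its average exceeded $\theta$. W.h.p. all $T$ rewards are at least $-C\sqrt{\ln T}$. Since $N_J$ has order $\ln T$, this gives $A\ge\theta-o(1)$. Hence $A\to\theta^*$ in probability.

*The gap.* Condition on the exploration coins and all observed rewards. In the reference process, these determine every choice of the global MAB, and they determine $J$. The likelihood factorizes over arms, so the conditional law of $x_J$ is proportional to

$$\exp\big(-N_JAx-N_Jx^2/2\big)\,F(dx).$$

Here $F=F_1$ if $J\le k$, and $F=F_2$ otherwise. In both cases, $F([0,z])\sim c_Fz^\beta$ for some $c_F>0$.

Put $\zeta=N_JA$ and $u=\zeta x$. The exponential factor becomes $\exp(-u-N_Ju^2/(2\zeta^2))$, where $\zeta\to\infty$ and $N_J/\zeta^2\to0$. Moreover, $\zeta^\beta F([0,u/\zeta])$ tends to $c_Fu^\beta$ and is bounded by $Cu^\beta$. The conditional law of $\zeta x_J$ therefore converges to the law with density proportional to $u^{\beta-1}e^{-u}$. Since $\zeta/\ln T\to2/\theta^*$, the result follows. $\square$

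*Proposition 4:* If $W(0)<1$, then $N_J=\Theta_P(T)$ and $r_T=\Theta_P(T^{-1/(\beta+1)})$.

*Proof.* Here $\beta>1$. Put $z_T=T^{-1/(\beta+1)}$, $B=\lceil T/\ln^2T\rceil$ and $\kappa=1-W(0)$. Call a sample *heavy* if its arm already has at least $B$ samples. Define

$$Y_t=-\max_{j<t}\ \inf_{q\ge1}A_j(q),\qquad\widetilde Y_t=\min(Y_t,1),$$

with $Y_1=\infty$. The sequence $Y_t$ is nonnegative and non-increasing, and an exploitation at iteration $t$ selects an average of at least $-Y_t$. Since $Y_j$ is independent of arm $j$, almost surely no average of that arm equals $-Y_j$. Hence $N_j\le\tau_j(-Y_j)$.

For $y\le1$, an arm with gap law $F$ has $\tau_j(-y)=\infty$ with probability at least $F([0,y/2])/h(y/2)\ge cy^{\beta+1}$. By independence, for $y\le1$ and any fixed $\alpha>0$,

$$P(Y_t>y)\le e^{-c(t-1)y^{\beta+1}},\qquad E\,\widetilde Y_t^{\,\alpha}\le Ct^{-\alpha/(\beta+1)}.\tag{4}$$

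Also, Lemma 1(b) gives

$$P\big(\tau_j(-Y_j)>q\mid x_j,Y_j\big)\le C\big(\widetilde Y_j+q^{-1/2}\big).\tag{5}$$

*There are many heavy samples.* The number of non-heavy samples is $\sum_j\min(N_j,B)$. Fix $z>0$. By (P3) and (3), with $y\downarrow0$, the arms with $x_j>z$ contribute at most $(W(0)+o_P(1))T$.

For the other arms, use (1) when $2Y_j<x_j\le z$, and sum (5) over $q$ when $x_j\le2Y_j$. Given $Y_j$, the expected contribution of arm $j$ is at most

$$\omega(z)+C\widetilde Y_j^{\,\beta}\big(\widetilde Y_jB+\sqrt B\big),\qquad\text{where }\omega(z)=\int_{[0,z]}h(x/2)\,(F_1+F_2)(dx).$$

By (4), the expectation of their total is at most

$$T\omega(z)+C\big(B\ln T+T^{1/(\beta+1)}\sqrt B\big)=T\omega(z)+o(T).$$

Since $\beta>1$, we have $\omega(z)\to0$ as $z\downarrow0$. By Markov's inequality, at least $(\kappa-o_P(1))T$ samples are heavy.

*Few good arms receive heavy samples.* For large $T$, we have $B^{-1/2}\le z_T$. So for any $u>0$, (4) and (5) give

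$$E\,\#\{j:x_j\le uz_T,\ N_j>B\}\le C(uz_T)^\beta\sum_{t=1}^T\big(t^{-1/(\beta+1)}+B^{-1/2}\big)\le Cu^\beta.\tag{6}$$

*Conclusion.* By a union bound, w.h.p. $|S_j(q)|/q\le3\sqrt{\ln T/B}=o(z_T)$ for all $j\le T$ and $B\le q\le T$. A heavy sample at iteration $t$ therefore goes to an arm with

$$x_j\le Y_t+o(z_T).\tag{7}$$

W.h.p. at least $\kappa T/3$ heavy samples occur after iteration $\kappa T/2$. By (4) and (7), they all go to arms with gap $O_P(z_T)$. By (6), there are $O_P(1)$ such arms. Hence $N_J=\Theta_P(T)$.

Given $\delta>0$, choose $c_\delta>0$ so that $N_J\ge c_\delta T$ with probability at least $1-\delta$ for large $T$. On this event, the last sample of $J$ is heavy and occurs no earlier than iteration $c_\delta T$. Thus (4) and (7) give $x_J=O_P(z_T)$. Conversely, (6) gives $P(x_J\le uz_T)\le Cu^\beta+o(1)$, which is the matching lower bound. $\square$

*Proposition 5:* Naïve sampling can be overloaded while plain $\epsilon$-greedy with the same rate is not.

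*Proof.* Let $X_1$ be binary, with $\Delta_1$ taking the values 0 and $\Delta$. Let $G([0,z])=(z/s)^\beta$ on $[0,s]$, and put $I=\int(h-1)\,dG$. By Lemma 1(a), $I$ is a finite continuous function of $s$ with range $(0,\infty)$. Since $\epsilon_l<1$, we can choose $s$ so that

$$I/2<1/\epsilon_0-1<(1-\epsilon_l/2)I.$$

As $\Delta\to\infty$, the load of plain $\epsilon$-greedy tends to $\epsilon_0(1+I/2)<1$. The load of naïve sampling tends to $\epsilon_0(1+(1-\epsilon_l/2)I)>1$. Fix a large $\Delta$ and apply Propositions 3 and 4. $\square$

*Proposition 6:* With one relevant variable and $\Delta=1/\ln T$, the recommendation is wrong with probability bounded away from zero.

*Proof.* As before, (2) lets us treat every explored macro-arm as new. We keep the notation of Section A.1, and put $t_0=\lceil\ln^4T\rceil$.

*The local MAB.* Except with probability $Ce^{-ct}$, each value of $X_1$ has at least $ct$ samples by time $t$. The rewards of each value form an i.i.d. Gaussian sequence. So the two marginal averages are in the wrong order at time $t$ with probability at most $Cte^{-ct\Delta^2}$. The sum of these bounds over $t_0\le t\le T$ tends to zero, which proves the first claim.

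We may therefore modify the process so that the local MAB always prefers 0 after $t_0$. The arms $j>t_0$ then have independent gaps, equal to $\Delta$ with probability $\epsilon_l/2$ and to 0 otherwise.

*All counts are logarithmic.* Choose $\theta>0$ with $\epsilon_0h(2\theta)>1$, and take $T$ so large that $\Delta\le\min(\theta,1)$. Then $\tau_j(\theta)$ is at least the first $q$ with $S_j(q)\le2\theta q$. Fact (P1) holds for every sampling rule. Together with the strong law, it gives a time $t_1=O_P(1)$ such that $M_t>\theta$ for all $t_1\le t\le T$. Consequently,

$$N_j\le1+t_1+\Lambda_j(\theta)+U_j,$$

where $U_j$ counts the uniformly random choices of the global MAB that select $j$.

Put $\gamma=(1-\epsilon_0)\epsilon_g/\epsilon_0$, and condition on the exploration coins. Each exploitation iteration $t>j$ contributes to $U_j$ independently, with probability $\epsilon_g$ divided by the current number of arms. By the strong law and partial summation, these probabilities sum to $\gamma\ln(T/s)+o(\ln T)$ over the iterations in $(s,T]$. Chernoff bounds and the exponential tail of $\Lambda_j$ now give

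$$\max_{j\le T}N_j\le C\ln T\ \text{ w.h.p.},\qquad\max_{j\le t_0}N_j\le(\gamma+o_P(1))\ln T.\tag{8}$$

*The recommended arm arrives after $t_0$.* By (8), it suffices to find w.h.p. an arm with at least $(\gamma+c)\ln T$ samples.

Suppose first that $\gamma>0$, and fix a small $a>0$. W.h.p. there are at least $cT^a$ arms by time $T^a$. For each of them, count the random choices that select it after that time. By Le Cam's (1960) inequality, the total variation distance between this count and a Poisson variable with the same mean is at most the sum of the squared probabilities, which is $O(T^{-a})$. The mean is $(\gamma(1-a)+o(1))\ln T$.

By Stirling's formula, the Poisson variable exceeds $\gamma(1+a)\ln T$ with probability at least $T^{-8\gamma a^2-o(1)}$. For small $a$, the count therefore does so with probability at least $T^{-a/2}$. Occupancy counts produced by independent choices are negatively associated (Dubhashi & Ranjan, 1998). So the probability that none of the counts is this large is at most $(1-T^{-a/2})^{cT^a}\to0$.

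Suppose next that $\gamma=0$. At most $\sum_j\Lambda_j(\theta_1)$ exploitations select an average above $\theta_1$. For a large constant $\theta_1$, this sum is w.h.p. below $(1-\epsilon_0)T/3$. Hence $M_s\le\theta_1$ for some $s\ge T/2$, and (P1) gives $N_j\ge\tau_j(\theta_1)$ for all arms $j\le T/2$. For small $c$, w.h.p. one of these arms has its first $\lceil c\ln T\rceil$ noise terms all above $\theta_1+1$. That arm has $N_j>c\ln T$.

*The samples of $J$ do not reveal its value.* By (8) and a Gaussian union bound over $j\le T$ and $q\le C\ln T$, w.h.p.

$$J>t_0,\qquad N_J\le C\ln T,\qquad N_JA_J(N_J)\le C\ln T.$$

Condition on the coins, the random choices of the global MAB, the observed rewards, and the gaps of the arms $j\le t_0$. These determine $J$ and the event above. On that event, Bayes' rule gives the odds that $x_J=\Delta$ as

$$\frac{\epsilon_l/2}{1-\epsilon_l/2}\,\exp\big(-\Delta N_JA_J(N_J)-N_J\Delta^2/2\big).$$

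Since $\Delta=1/\ln T$, these odds are at least a positive constant. $\square$
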